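# A checkpoint upper bound for every nonnegative gradient descent schedule on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the worst case of gradient descent with arbitrary nonnegative steps on 1-smooth, $\mu$-strongly convex functions, $0<\mu<1$. The initial and terminal errors may each be measured by distance, objective gap, or gradient norm. For all nine pairs of measures and in every dimension, the bound is the maximum of an explicit product over subsets of the steps larger than one. It equals the worst case for all schedules of at most two steps, all nondecreasing schedules with steps at most two, and all schedules built by a recursive join. It is not exact for every schedule. The proof constructs a Lyapunov function of the current iterate, indexed by a piecewise quadratic function of one variable. Bounds for convex functions follow as $\mu\to0$.

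## 1 Problem and results

Fix $0<\mu<1$ and put $\nu=1-\mu$. Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with 1-Lipschitz gradient and minimizer $x_*$. Given $h\in[0,\infty)^N$, consider
$$x_{i+1}=x_i-h_{i+1}\nabla f(x_i),\qquad 0\le i<N.$$
The three error measures are
$$E_{\mathsf D}(x)=\|x-x_*\|^2,\qquad E_{\mathsf F}(x)=2\bigl(f(x)-f(x_*)\bigr),\qquad E_{\mathsf G}(x)=\|\nabla f(x)\|^2 .$$
For $X,Y\in\{\mathsf D,\mathsf F,\mathsf G\}$, let $W^{XY}_{N,d}(h)$ be the least $W$ such that $E_Y(x_N)\le W E_X(x_0)$ for all $f$ and $x_0$.

For a set $J$ of indices whose steps are smaller than $1/\mu$, put $P=P_J=\prod_{j\in J}(1-\mu h_j)$. Define the rates $\rho_{XY}(J)$ by the following table.

| | $Y=\mathsf D$ | $Y=\mathsf F$ | $Y=\mathsf G$ |
|---|---|---|---|
| $X=\mathsf D$ | $P^2$ | $\dfrac{\mu P^2}{1-\nu P^2}$ | $\dfrac{\mu^2P^2}{(1-\nu P)^2}$ |
| $X=\mathsf F$ | $P^2/\mu$ | $P^2$ | $\dfrac{\mu P^2}{1-\nu P^2}$ |
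| $X=\mathsf G$ | $P^2/\mu^2$ | $P^2/\mu$ | $P^2$ |

A step is *short* if it is at most one, and *long* otherwise. A *checkpoint set* is a set $I$ with
$$\{i:h_i\ge1/\mu\}\subseteq I\subseteq\{i:h_i>1\}.$$
Its $q$ elements cut the other indices into consecutive, possibly empty, *gaps* $J_0,\dots,J_q$. Put $Q^{XY}(\varnothing)=\rho_{XY}(J_0)$ and, for $q\ge1$,
$$Q^{XY}(I)=\rho_{X\mathsf G}(J_0)\;\prod_{i\in I}(h_i-1)^2\;\prod_{j=1}^{q-1}\rho_{\mathsf{DG}}(J_j)\;\rho_{\mathsf DY}(J_q).$$

Theorem 4.1 proves, for all $N,d\ge1$, all $h\ge0$, and all nine pairs,
$$W^{XY}_{N,d}(h)\le U^{XY}(h):=\max_I Q^{XY}(I).\tag{1}$$
No restriction is placed on the sizes or the order of the steps. The recursion (14) evaluates the maximum in $O(N^2)$ arithmetic operations.

Section 5 proves
$$W^{XY}_{N,d}(h)=U^{XY}(h)\qquad\text{for every }d\ge1\tag{2}$$
in each of the following cases:

- some maximizing set has at most one element or contains every index, which always holds for $N\le2$;
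- $0\le h_1\le\dots\le h_N\le2$;
- $h$ is built by the recursive join of Theorem 5.3.

Example 5.5 shows that (2) can fail.

A convex 1-smooth $f$ with a minimizer $x_*$ is the limit of $\nu f+\mu\|\cdot-x_*\|^2/2$ as $\mu\to0$. Hence (1) also holds at $\mu=0$ for the six entries on and above the diagonal. If $I=\{i_1<\dots<i_q\}$ and $m_j$ is the sum of the steps in $J_j$, the pair $(\mathsf D,\mathsf F)$ becomes
$$f(x_N)-f(x_*)\le\frac{\|x_0-x_*\|^2}{2}\,\max_I\ \frac1{1+2m_q}\prod_{j=1}^q\Bigl(\frac{h_{i_j}-1}{1+m_{j-1}}\Bigr)^2 .\tag{3}$$

### 1.1 Relation to known bounds

Drori–Teboulle [7] and Taylor–Hendrickx–Glineur [8] express the worst case of a given schedule, in large dimension, through semidefinite programming. The three-by-three arrangement of error measures follows [9]. Sharp closed forms were known for particular families:

- For constant steps, Rotaru–Glineur–Patrinos [11] treat $(\mathsf F,\mathsf G)$, and Kim [12] proves the conjectured formula for $(\mathsf D,\mathsf F)$. Zhao [20] treats one balanced constant step at $\mu=0$ for a stronger terminal inequality.
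- Teboulle–Vaisbourd [10] and [11] also cover specific increasing schedules and restricted ranges of variable steps.
- Altschuler–Parrilo [13, 14], Grimmer–Shu–Wang [15], and Zhang–Jiang [16, 17] analyze long-step schedules built by recursive joins.

Daccache [18] used numerical evidence to conjecture the worst objective gap for two arbitrary steps, and discussed its shape for longer schedules. Eloi [19] identified functions attaining the conjectured values. Equation (2) determines the two-step value for all nine pairs.

Products over checkpoints come from the lower bounds of Ma–Chen [2], Jung–Cho–Yun [3], Ye–Liu [4], and Bell [1]. The scalar instance with one checkpoint appears in Tsai–Fatkhullin–Zhang–He [6]. The term $c(b)(a+S)/b$ in the kernel of [1, Lemma 3.4], where $c(b)\to1$, suggested the factors in (3). Those papers bound $W$ from below by products with a loss at each checkpoint. Here the product without loss bounds $W$ from above. For positive steps, $\mu=0$, and large $d$, [3, Lemma 2.3] gives $W^{\mathsf{DF}}_{N,d}(h)\ge\frac14 16^{-|I|}Q^{\mathsf{DF}}(I)$. Thus (3) is sharp up to a factor depending only on the size of a maximizing set.

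The change of variables in Section 2 is the one behind smooth strongly convex interpolation [8]. Charging a path by the conjugate of its velocity, as in (8), is an idea from the Brezis–Ekeland principle [21].

## 2 Energies and profiles

Mollify $f$ and pass to $(1-2\epsilon)f+\epsilon(1+\mu)\|\cdot\|^2/2$. The iterates, the minimizer, and the three errors converge as these perturbations vanish. In Sections 2–4 we may therefore assume that $f$ is smooth and that its Hessian has spectrum in a fixed compact subinterval of $(\mu,1)$. Normalize $x_*=0$ and $f(0)=0$.

Put $f_0=(f-\mu\|\cdot\|^2/2)/\nu$, and define $\psi$ through its conjugate $\psi^*=f_0^*-\|\cdot\|^2/2$. Both $\psi$ and $\psi^*$ are smooth and have minimum zero at the origin. Their Hessians lie between positive multiples of the identity. The *node* of a point $x$ is the pair $(z,n)$ with $n=\nabla f_0(x)$ and $z=x-n$. It satisfies
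$$n=\nabla\psi(z),\qquad f_0(x)=\psi(z)+\tfrac12\|n\|^2,\qquad\nabla f(x)=\mu z+n.$$
We use the notation
$$[v,w]=\langle v,w\rangle+\mu\psi^*(v)+\mu\psi^*(w),\qquad \Delta(y,v)=\psi(y)+\psi^*(v)-\langle y,v\rangle\ge0,$$
$$\psi_t(y)=(1+\mu t)\,\psi\Bigl(\frac y{1+\mu t}\Bigr)=\max_w\{\langle w,y\rangle-(1+\mu t)\psi^*(w)\}.$$
Note that $[v,v]+[w,w]-2[v,w]=\|v-w\|^2\ge0$.

### 2.1 Quadratic energies

For $\Pi(t)=A+2Bt+Ct^2$, define $\omega(\Pi)=C-\mu B$ and
$$\mathcal E(\Pi;y,v)=A\|v\|^2+2B\langle y,v\rangle+C\|y\|^2-2(B-\mu A)\psi^*(v).$$
We call $v$ the *slope*. At a node,
$$\mathcal E(\Pi;z,n)=A[n,n]+2B\psi(z)+C\|z\|^2.\tag{4}$$
With $u=1+\mu t$, put
$$\Pi_{\mathsf D}=(1+t)^2=\frac{(u-\nu)^2}{\mu^2},\qquad\Pi_{\mathsf F}=1+2t+\mu t^2=\frac{u^2-\nu}{\mu},\qquad\Pi_{\mathsf G}=u^2 .$$
Then $\omega(\Pi_{\mathsf D})=\nu$ and $\omega(\Pi_{\mathsf F})=\omega(\Pi_{\mathsf G})=0$. The identity $\langle z,n\rangle=\psi(z)+\psi^*(n)$ gives
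$$E_X(x)=\mathcal E(\Pi_X;z,n)+2\omega(\Pi_X)\psi^*(n).\tag{5}$$

For $s<1/\mu$ and $c=1-\mu s$, the *transport* of $\Pi$ by $s$ is $\Pi^s(t)=\Pi((t+s)/c)$. It replaces $u$ by $u/c$, so transports commute. It divides $\omega$ by $c$ and adds $s\omega(\Pi)/c$ to $B-\mu A$. Consequently
$$\mathcal E(\Pi^s;cy-sv,v)=\mathcal E(\Pi;y,v)-\frac{2s}c\,\omega(\Pi)\psi^*(v).\tag{6}$$
Write $\Pi_X^J$ for the transport of $\Pi_X$ by all steps in $J$. It replaces $u$ by $u/P_J$.

**Lemma 2.1 (Gap rates).** *For all $X,Y,J$,*
$$\rho_{XY}(J)=\sup_{t\ge0}\frac{\Pi_Y(t)}{\Pi^J_X(t)}.$$
*The constant and leading coefficients of $\Pi^J_X$ are $1/\rho_{X\mathsf G}(J)$ and $1/\rho_{X\mathsf D}(J)$. On $[0,\infty)$ the normalized quadratics $\bar\Pi^J_X=\Pi^J_X/\Pi^J_X(0)$ are nondecreasing in $P_J$, and*
$$\Pi_{\mathsf G}=\bar\Pi^J_{\mathsf G}\le\bar\Pi^J_{\mathsf F}\le\bar\Pi^J_{\mathsf D}\le\Pi_{\mathsf D}.\tag{7}$$

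*Proof.* The coefficients are read off directly, and
$$\bar\Pi^J_{\mathsf F}=1+\frac{2\mu t+\mu^2t^2}{1-\nu P^2},\qquad\bar\Pi^J_{\mathsf D}=\Bigl(1+\frac{\mu t}{1-\nu P}\Bigr)^2 .$$
This proves the monotonicity, (7), and the column $Y=\mathsf G$. The pair $(\mathsf D,\mathsf F)$ follows from
$$(u/P-\nu)^2-(P^{-2}-\nu)(u^2-\nu)=\nu(u-1/P)^2 .$$
The other five entries are the limits of the ratios as $t\to\infty$. They are upper bounds because $P\le1$ and $(u-\nu)^2\le u^2-\nu\le u^2$ for $u\ge1$. $\square$

Put $\hat x=x/\nu$. Suppose a step $\eta<1/\mu$ leads from $x$ to $x^+$, with nodes $(z,n)$ and $(z^+,n^+)$. The map $y\mapsto(1-\mu s)y-sv$ in (6) performs the following moves.

| Move | $s$ | $v$ |
|---|---|---|
| $z\mapsto\hat x^+$ | $(\eta-1)/\nu$ | $n$ |
| $\hat x\mapsto\hat x^+$ | $\eta$ | $n$ |
| $\hat x\mapsto z$ | $1$ | $n$ |

**Lemma 2.2 (Change of slope after a short step).** *Let $0\le\eta\le1$, $s=(\eta-1)/\nu$, and $\Pi=(\Pi^J_X)^s$. Then $\mathcal E(\Pi;\hat x^+,n^+)\le\mathcal E(\Pi;\hat x^+,n)$.*

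*Proof.* Put $c=1-\mu s\le1/\nu$ and $\alpha=1/(cP_J)\ge\nu$. For $X=\mathsf D,\mathsf F,\mathsf G$, the coefficients $(A,B)$ of $\Pi$ are respectively
$$\Bigl(\frac{(\alpha-\nu)^2}{\mu^2},\frac{\alpha(\alpha-\nu)}\mu\Bigr),\qquad\Bigl(\frac{\alpha^2-\nu}\mu,\alpha^2\Bigr),\qquad(\alpha^2,\mu\alpha^2).$$
Since $s\le0$, each pair has $B\ge0$, $B\ge\mu A$, and $A-sB\ge0$. For the middle pair, $A-sB=(\alpha^2c-\nu)/\mu$ and $\alpha^2c\ge1/c\ge\nu$.

Put $e=n-n^+$ and $g=\mu z+n$. Then $z-z^+=\eta g-e$, so monotonicity of $\nabla\psi$ gives $\|e\|^2\le\eta\langle e,g\rangle$. Hence $\langle e,g\rangle\ge\|e\|^2$. Using $\psi^*(n)-\psi^*(n^+)\le\langle e,z\rangle$ and $\hat x^+-z=-sg$, we obtain
$$\mathcal E(\Pi;\hat x^+,n)-\mathcal E(\Pi;\hat x^+,n^+)\ge2(A-sB)\langle e,g\rangle-A\|e\|^2\ge(A-2sB)\|e\|^2\ge0.\qquad\square$$

### 2.2 The Lyapunov function

A *corner* is a quadratic $\chi$ with positive leading coefficient, $\chi(0)\le0$, and $\omega(\chi)\ge0$. Its *root* $b\ge0$ is its larger zero. Write
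$$\chi(t)=\lambda(t-b)^2+2p(t-b).$$
Then $p\ge\lambda b/2$ and $\omega(\chi)=\lambda(1+\mu b)-\mu p$. The *tail* of $\chi$ at $y$ is
$$\mathcal T(\chi;y)=\min_v\bigl\{\lambda\|y-bv\|^2+2p\,\psi_b(y-bv)+2\omega(\chi)\,b\,\psi^*(v)\bigr\}\ge0.\tag{8}$$

A *profile* is a list of quadratics $\Pi_0,\dots,\Pi_m$, called pieces, with two properties: $\omega(\Pi_m)\ge0$, and the differences $\chi_l=\Pi_{l-1}-\Pi_l$ are corners with roots $b_1\le\dots\le b_m$. It represents the function $S=\min_l\Pi_l$ on $[0,\infty)$. This function equals $\Pi_l$ between $b_l$ and $b_{l+1}$, where $b_0=0$ and $b_{m+1}=\infty$. We write $S$ for the list as well, and define
$$\mathcal L(S;y,v)=\mathcal E(\Pi_0;y,v)-\sum_{l=1}^m\mathcal T(\chi_l;y).$$

For a fixed root, (8) is a minimum of linear functions of $\chi$, so it is superadditive. Deleting a piece between two equal roots therefore does not increase $\mathcal L$. If $b_1=0$, then $\mathcal T(\chi_1;z)=\mathcal E(\chi_1;z,n)$ at a node, so deleting $\Pi_0$ leaves $\mathcal L$ unchanged there. A profile is *reduced* if its roots are positive and distinct.

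**Lemma 2.3 (Transport).** *Let $0\le s<1/\mu$ and $c=1-\mu s$. If every root $b$ of a profile $S$ satisfies $cb\ge s$, then the transported pieces form a profile $S^s$ with roots $cb-s$, and*
$$\mathcal L(S^s;cy-sv,v)\le\mathcal L(S;y,v).$$

*Proof.* We may assume $s>0$. A corner $\chi$ with data $(\lambda,p,b,\omega)$ becomes a corner with data $(\lambda/c^2,p/c,b',\omega/c)$, where $b'=cb-s$. Given $v'$, define the convex combination $\bar v=(b'v'+sv)/(cb)$. Then
$$cy-sv-b'v'=c(y-b\bar v),\qquad1+\mu b'=c(1+\mu b).$$
The first two terms of (8) thus agree for $(\chi,y,\bar v)$ and $(\chi^s,cy-sv,v')$. Convexity of $\psi^*$ in the third term gives
$$\mathcal T(\chi;y)\le\mathcal T(\chi^s;cy-sv)+\frac{2s}c\,\omega(\chi)\psi^*(v).$$
Sum over the corners and use (6). The decrease in $\mathcal L$ is at least $(2s/c)\,\omega(\Pi_m)\psi^*(v)\ge0$. $\square$

## 3 Comparison of profiles at a node

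In this section $(z,n)$ is a fixed node, and we omit it from $\mathcal E$, $\mathcal T$, and $\mathcal L$.

**Lemma 3.1 (Monotonicity of one corner).** *On the corners $\chi=A+2Bt+Ct^2$ with $b>0$ and $\omega(\chi)>0$, the function $\mathcal E(\chi)-\mathcal T(\chi)$ is continuously differentiable. Its derivative in $B$ is nonnegative. If $B\le0$, so are its derivatives in $A$ and $C$.*

*Proof.* The objective in (8) is smooth and strongly convex, so the envelope theorem applies. Let $v$ be its minimizer, and put $y=z-bv$, $w=\nabla\psi_b(y)$, and $\theta=p/\lambda>0$. Define $Z\ge0$ and $\kappa$ by
$$\theta Z=\psi_b(y)-\langle v,y\rangle+(1+\mu b)\psi^*(v),\qquad\kappa=[v,w]-Z.\tag{9}$$

Under a variation $\dot\chi=\dot A+2\dot Bt+\dot Ct^2$,
$$\dot\lambda=\dot C,\qquad2p\,\dot b=-\dot\chi(b),\qquad\dot p=\dot B+b\dot C+\lambda\dot b,\qquad\dot\omega=\dot C-\mu\dot B.$$
Also $\partial_b\psi_b(y)=-\mu\psi^*(w)$. In the derivative of (8), the terms containing $\dot b$ sum to
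$$2\dot b\bigl(\lambda\psi_b(y)-\lambda\langle v,y\rangle-p\langle v,w\rangle-\mu p\,\psi^*(w)+\omega\psi^*(v)\bigr)=-2p\,\dot b\,\kappa .$$
Therefore
$$\dot{\mathcal T}=\dot C\|y\|^2+2(\dot B+b\dot C)\psi_b(y)+2(\dot C-\mu\dot B)\,b\,\psi^*(v)+\kappa\,\dot\chi(b).$$
Subtract this from the derivative of (4). Using $\psi_b(y)=\langle w,y\rangle-(1+\mu b)\psi^*(w)$ and $z=y+bv$, the three partial derivatives are
$$\partial_A=[n,n]-\kappa,\qquad\partial_B=2\Delta(z,w)+2bZ,\qquad\partial_C=b^2M,\tag{10}$$
where $M=[v,v]-\kappa-2\theta Z/b$. In particular $\partial_B\ge0$.

Optimality of $v$ reads $(1+\mu b-\mu\theta)\nabla\psi^*(v)=y+\theta w$. The scalar factor is $\omega/\lambda>0$. With $\delta=\psi^*(w)-\psi^*(v)$, convexity of $\psi^*$ gives
$$\theta Z=\langle w-v,y\rangle-(1+\mu b)\delta\le\theta\langle w,v-w\rangle-\mu\theta\delta=\theta\bigl([v,w]-[w,w]\bigr).$$
Thus $\kappa\ge[w,w]$, and $[v,v]\ge2[v,w]-[w,w]\ge\kappa+2Z$. It follows that
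$$M\ge2(1-\theta/b)Z.\tag{11}$$

Next insert $\psi_b(y)\ge\langle n,y\rangle-(1+\mu b)\psi^*(n)$ into (9). This gives $\theta Z\ge\Delta(z,v)+b\bigl([v,v]-[n,v]\bigr)$. Hence
$$[n,n]-\kappa\ge2[n,v]-[v,v]-\kappa\ge M.\tag{12}$$
Finally, $B=p-\lambda b\le0$ means $\theta\le b$. Equations (10)–(12) complete the proof. $\square$

**Lemma 3.2 (Replacement).** *Let $S$ be a reduced profile whose pieces have nonnegative linear coefficients. Let $\Pi=A+2Bt+Ct^2$ satisfy $A\le S(0)$, $B<0$, and $C>0$. There is $b\in(0,\infty]$ such that $\Pi<S$ on $(0,b)$ and $\Pi>S$ on $(b,\infty)$. The list consisting of $\Pi$ and the pieces of $S$ used beyond $b$ is a profile for $\min(S,\Pi)$, and*
$$\mathcal L(\min(S,\Pi))\le\mathcal L(S).$$

*Proof.* Let $(A_l,B_l,C_l)$ be the coefficients of $\Pi_l$. Choose $C_*$ larger than $C$ and every $C_l+\mu B_0$. Move a quadratic $\Theta$ along two segments in coefficient space:
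$$(A_0,B_0,C_*)\longrightarrow(A_0,B,C_*)\longrightarrow(A,B,C).$$

On the first segment, after its starting point, $\Theta-S=\max_l(\Theta-\Pi_l)$ is strictly convex. It vanishes at zero with negative derivative and tends to infinity. On the second segment, $(\Theta-S)/t^2$ increases strictly from $-\infty$. In both cases $\Theta$ crosses $S$ at a unique $b\in(0,\infty]$. This crossing moves continuously to the right along the path.

Suppose $b$ is finite and $\Pi_l$ is active at $b$. Then $\chi=\Theta-\Pi_l$ is a corner with root $b$ and $\omega(\chi)>0$. On the first segment this follows from the choice of $C_*$. On the second, $\chi(0)\le0=\chi(b)$ and the linear coefficient is negative, which forces a positive leading coefficient. So $(\Theta,\Pi_l,\dots,\Pi_m)$ is a profile. If $b=\infty$, the one-piece list $(\Theta)$ is a profile, because $\omega(\Theta)>0$. We follow the value of $\mathcal L$ along the path.

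*Start.* As $b\downarrow0$, we have $\chi\to\lambda t^2$ with $\lambda=C_*-C_0$. Since $\psi^*\ge\epsilon\|\cdot\|^2$ for some $\epsilon>0$,
$$\mathcal T(\chi)\ge\min_\xi\{\lambda\|z-\xi\|^2+2\omega(\chi)\epsilon\|\xi\|^2/b\}\longrightarrow\lambda\|z\|^2=\mathcal E(\lambda t^2).$$
The upper limit of $\mathcal L$ at the start is therefore at most $\mathcal L(S)$.

*Between roots.* While $l$ is fixed, $\mathcal L$ equals $\mathcal E(\chi)-\mathcal T(\chi)$ plus a constant. The first segment lowers only the linear coefficient of $\chi$. The second lowers the other two while the linear coefficient is negative. By Lemma 3.1, $\mathcal L$ does not increase.

*At a root.* When $b$ reaches $b_{l+1}$, two roots coincide and we delete $\Pi_l$. This does not increase $\mathcal L$.

*At infinity.* If $b\to\infty$, the choice $v=z/b$ in (8) gives $0\le\mathcal T(\chi)\le2\omega(\chi)\,b\,\psi^*(z/b)\to0$. From then on $\mathcal L=\mathcal E(\Theta)$, which is nondecreasing in each coefficient by (4). $\square$

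**Lemma 3.3 (Quadratic minorants).** *If $S$ is a reduced profile, $\omega(\Pi)=0$, and $\Pi\le S$ on $[0,\infty)$, then $\mathcal E(\Pi)\le\mathcal L(S)$.*

*Proof.* Subtracting $\Pi$ from every piece reduces the claim to $\mathcal L(S)\ge0$ for a nonnegative profile. Solve
$$y'(t)=-v(t),\qquad v(t)=\nabla\psi_t(y(t)),\qquad y(0)=z,$$
and put
$$K(t)=\int_0^t\psi^*(v),\qquad\gamma=[v,v],\qquad\Phi=\psi_t(y)-\mu K,\qquad R=\|y\|^2+2(1+\mu t)K.$$
Direct differentiation gives $\Phi'=-\gamma$ and $R'=-2\Phi$. The point $\xi=y/(1+\mu t)=\nabla\psi^*(v)$ satisfies $(1+\mu t)\xi'=-(v+\mu\xi)$. Hence
$$\gamma'=2\langle v+\mu\xi,v'\rangle=-2(1+\mu t)\langle\xi',v'\rangle\le0.$$
Test (8) with the mean of $v$ on $[0,b]$. Jensen's inequality gives
$$\mathcal T(\chi)\le\lambda R(b)+2p\,\Phi(b).\tag{13}$$

Consider $H=S\gamma+S'\Phi+\frac12S''R$. We have $H(0)=\mathcal E(\Pi_0)$, and $H'=S\gamma'\le0$ between roots. At each root, $H$ drops by the right side of (13). Thus, for $t$ beyond the last root,
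$$\mathcal L(S)\ge H(t)=S\gamma+S'\psi_t(y)+\tfrac12S''\|y\|^2+2\omega(\Pi_m)K.$$
The last piece is nonnegative on a half-line, so $S'$ and $S''$ are nonnegative for large $t$. All four terms are then nonnegative. $\square$

## 4 The checkpoint bound

**Theorem 4.1.** *Let $0<\mu<1$, $N,d\ge1$, $h\in[0,\infty)^N$, and $X,Y\in\{\mathsf D,\mathsf F,\mathsf G\}$. Then $W^{XY}_{N,d}(h)\le U^{XY}(h)$.*

Define positive functions on $[0,\infty)$ by $S_0=\Pi_X$ and
$$S_k=\begin{cases}S_{k-1}^{h_k},&h_k\le1,\\[2pt]\min\{S_{k-1}^{h_k},\,V_k\Pi_{\mathsf D}\},&1<h_k<1/\mu,\\[2pt]V_k\Pi_{\mathsf D},&h_k\ge1/\mu,\end{cases}\qquad V_k=\frac{S_{k-1}(0)}{(h_k-1)^2}.\tag{14}$$
Each $S_k$ is a minimum of at most $k+1$ quadratics. By Lemma 2.1, unrolling the recursion gives $S_k=\min_I\Pi_I$, where $I$ ranges over the checkpoint sets of $(h_1,\dots,h_k)$ and
$$\Pi_\varnothing=\Pi_X^{J_0},\qquad\Pi_I=\Bigl(\rho_{X\mathsf G}(J_0)\prod_{i\in I}(h_i-1)^2\prod_{j=1}^{q-1}\rho_{\mathsf{DG}}(J_j)\Bigr)^{-1}\Pi_{\mathsf D}^{J_q}.\tag{15}$$
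All these quadratics have positive coefficients. Let $(z_k,n_k)$ be the node of $x_k$. Call $k$ a *stop* if $k=N$ or $h_{k+1}$ is long.

**Proposition 4.2 (Lyapunov inequality).** *At every stop $k$, the function $S_k$ has a reduced profile with pieces from (15) such that*
$$\mathcal L(S_k;z_k,n_k)\le E_X(x_0).$$

*Proof.* Put $s_0=-1/\nu$, so that transport by $1$ undoes transport by $s_0$. By (5) and (6), for any measure $X'$ and any iterate,
$$\mathcal E(\Pi_{X'}^{s_0};\hat x_j,n_j)=E_{X'}(x_j),\qquad\Pi_{\mathsf D}^{s_0}(t)=\nu^2t^2.\tag{16}$$

*A run of short steps.* Suppose $h_{j+1},\dots,h_k$ are short; the run may be empty. Take a profile at $(\hat x_j,n_j)$ whose first piece is a positive multiple of $\Pi_{X'}^{s_0}$. For $i=j,\dots,k-1$, transport it by $h_{i+1}$ with slope $n_i$, which moves $\hat x_i$ to $\hat x_{i+1}$. Then change the slope to $n_{i+1}$. At that moment the first piece is a positive multiple of a quadratic in Lemma 2.2, and the tails do not depend on the slope. Finally transport by $1$, which moves $\hat x_k$ to $z_k$, and reduce the profile. By Lemmas 2.2 and 2.3, $\mathcal L$ never increases, provided all roots stay nonnegative.

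Applied to the one-piece profile $\Pi_X^{s_0}$ at $\hat x_0$, this proves the claim at the first stop. Now assume the claim at a stop $k<N$. Put $\eta=h_{k+1}>1$, and let $k'$ be the next stop.

*The case $\eta\ge1/\mu$.* By (7), $S_k\ge S_k(0)\Pi_{\mathsf G}$. Lemma 3.3 and (5) give $S_k(0)E_{\mathsf G}(x_k)\le E_X(x_0)$. Write $\nabla f(x_k)=\bar Hx_k$, where the averaged Hessian $\bar H$ has spectrum in $[\mu,1]$. Then $x_{k+1}=(\bar H^{-1}-\eta)\nabla f(x_k)$ has norm at most $(\eta-1)\|\nabla f(x_k)\|$. Thus
$$V_{k+1}\|x_{k+1}\|^2\le E_X(x_0).\tag{17}$$
By (16), the run from the one-piece profile $V_{k+1}\Pi_{\mathsf D}^{s_0}$ at $\hat x_{k+1}$ proves the claim at $k'$.

*The case $\eta<1/\mu$.* Define $T$ by $1+\mu T=\prod_{i=k+1}^{k'}(1-\mu h_i)^{-1}$. Transport by these steps evaluates a function at arguments in $[T,\infty)$. Let
$$\Pi(t)=V\bigl((1-\mu\eta)t-(\eta-1)\bigr)^2,\tag{18}$$
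where $V>0$ is the largest number with $\Pi(0)\le S_k(0)$ and $\Pi(T)\le S_k(T)$. Lemma 3.2 replaces $S_k$ by $\min(S_k,\Pi)$ without increasing $\mathcal L$. Every root of the new profile is at least $T$.

Transport by $(\eta-1)/\nu$ with slope $n_k$. This moves $z_k$ to $\hat x_{k+1}$ and turns $\Pi$ into $V\nu^2t^2=V\Pi_{\mathsf D}^{s_0}$. The energy of this piece does not depend on the slope, so we may change the slope to $n_{k+1}$. Continue through the run of short steps to $k'$. All roots stay nonnegative because they started at or beyond $T$.

It remains to identify the resulting function. If $V=V_{k+1}$, it is $S_{k'}$ by (14). Otherwise $V<V_{k+1}$ and $\Pi(T)=S_k(T)$, so the crossing in Lemma 3.2 is at $T$. On $[T,\infty)$ both $\Pi$ and $(V_{k+1}/V)\Pi$ then lie above $S_k$. The result is again $S_{k'}$, and the reduction deletes the transported $\Pi$. $\square$

*Proof of Theorem 4.1.* Let $Y\in\{\mathsf F,\mathsf G\}$. Lemma 2.1 and (15) give $\Pi_I\ge\Pi_Y/Q^{XY}(I)$ on $[0,\infty)$. Hence $S_N\ge\Pi_Y/U^{XY}(h)$. By (5), Lemma 3.3, and Proposition 4.2,
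$$E_Y(x_N)\le U^{XY}(h)\,\mathcal L(S_N;z_N,n_N)\le U^{XY}(h)E_X(x_0).$$

Now let $Y=\mathsf D$. A short step $h_i$ multiplies the distance by at most $1-\mu h_i$. If all steps are short, the claim follows from $E_{\mathsf D}\le E_{\mathsf F}/\mu\le E_{\mathsf G}/\mu^2$. Otherwise let $\eta=h_{k+1}$ be the last long step. It suffices to prove the claim at $x_{k+1}$, because each later step multiplies every $Q^{X\mathsf D}(I)$ by $(1-\mu h_i)^2$.

If $\eta\ge1/\mu$, this is (17). If $\eta<1/\mu$, let $C_{\min}$ be the least leading coefficient among the pieces of $S_k$, and use (18) with
$$V=\min\{V_{k+1},\ C_{\min}/(1-\mu\eta)^2\}.$$
Then $\Pi\le S_k$ on $[0,\infty)$, by comparison of coefficients. Equation (6) and Lemma 3.2 give
$$V\|x_{k+1}\|^2\le\mathcal E(\Pi;z_k,n_k)\le\mathcal L(S_k;z_k,n_k)\le E_X(x_0).$$
By Lemma 2.1 and (15), $1/V=Q^{X\mathsf D}(I)$ for a checkpoint set $I$ of $(h_1,\dots,h_{k+1})$. This set contains $k+1$ for the first choice of $V$ and omits it for the second. $\square$

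## 5 Exact worst cases

### 5.1 Scalar instances

**Proposition 5.1 (Attained terms).** *A checkpoint set satisfies $Q^{XY}(I)\le W^{XY}_{N,1}(h)$ in each of these cases:*

1. *$|I|\le1$;*
2. *$I=\{1,\dots,N\}$;*
3. *$I=\{k+1,\dots,N\}$ and $h_i\le2$ for $i\in I$.*

*If such a set maximizes $Q^{XY}$, then (2) holds. In particular, (2) holds for every nonnegative schedule with $N\le2$.*

*Proof.* For $\delta,\delta'>0$ take
$$f'(x)=\mu x+\nu\min\{\delta,\max\{-\delta',x\}\}.$$
At $x=(1+t)\delta$ with $t\ge0$, we have $E_X(x)=\delta^2\Pi_X(t)$. A step $\eta<1/\mu$ sends the parameter $(t+\eta)/(1-\mu\eta)$ to $t$. A gap $J$ can therefore end at any parameter $t\ge0$, with error ratio $\Pi_Y(t)/\Pi_X^J(t)$. The same holds on the negative side, with $\delta'$. Lemma 2.1 now treats $I=\varnothing$.

For $I=\{i\}$, end the first gap at $t=0$. The checkpoint moves $\delta$ to $-(h_i-1)\delta$, and the choice of $\delta'$ lets the last gap end at any parameter. For case 2 use $x^2/2$. For case 3 take $\delta'=\delta$ and end the first gap at $t=0$. All later iterates lie in $[-\delta,\delta]$, where $f=x^2/2$.

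Adding $\mu\|\cdot\|^2/2$ in further coordinates embeds these instances in every dimension. Theorem 4.1 gives the reverse inequality. $\square$

### 5.2 Nondecreasing schedules

**Theorem 5.2.** *If $0\le h_1\le\dots\le h_N\le2$, then (2) holds for all nine pairs. The maximum is attained at the empty set or at a set $\{k+1,\dots,N\}$, whose value is*
$$\rho_{X\mathsf G}(\{1,\dots,k\})\prod_{i>k}(h_i-1)^2.\tag{19}$$

*Proof.* Let $I$ be a maximizer of largest size. Suppose $k\in I$, $k<N$, and $k+1\notin I$. Then $1<h_k\le h_{k+1}<1/\mu$, so $I^-=I\setminus\{k\}$ and $I^+=I\cup\{k+1\}$ are checkpoint sets. We claim that
$$Q^{XY}(I^-)\,Q^{XY}(I^+)\ge Q^{XY}(I)^2.\tag{20}$$

Let $J'$ be the gap after $k$, and let $Y'$ be its terminal measure. Fix $\tau\ge0$. Let $t^+,t,t^-$ be the parameters that the steps in $J'\setminus\{k+1\}$, $J'$, and $J'\cup\{k\}$, respectively, send to $\tau$. By Lemma 2.1 and the last inequality in (7), there is a common factor $K>0$, independent of $\tau$, with
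$$Q^{XY}(I)=\sup_\tau\frac{K(h_k-1)^2\Pi_{Y'}(\tau)}{(1+t)^2},$$
$$Q^{XY}(I^-)\ge\frac{K\,\Pi_{Y'}(\tau)}{(1+t^-)^2},\qquad Q^{XY}(I^+)\ge\frac{K(h_k-1)^4\Pi_{Y'}(\tau)}{(1+t^+)^2}.$$
Put $y=1+t$ and $c=1-\mu h_k$. Then $1+t^-=(y+\nu h_k)/c$, and $h_{k+1}\ge h_k$ gives $1+t^+\le cy-\nu h_k$. Thus $(1+t^-)(1+t^+)\le y^2$, which proves (20).

By (20), $I^+$ is also a maximizer, a contradiction. So $I$ is empty or a final segment, and Proposition 5.1 applies. $\square$

For a constant step $\eta\in(1,1/\mu)$, the logarithm of (19) is convex in $k\in[0,N]$. At $k=N$ the value is $\rho_{X\mathsf G}\le\rho_{XY}$. Hence, for every constant step $\eta\in[0,2]$ with $\eta<1/\mu$,
$$W^{XY}_{N,d}=\max\bigl\{\rho_{XY}(\{1,\dots,N\}),\ (\eta-1)_+^{2N}\bigr\}.$$
The pairs $(\mathsf F,\mathsf G)$ and $(\mathsf D,\mathsf F)$ are the theorems of [11] and [12]. The pair $(\mathsf D,\mathsf G)$ is the formula of [8, Conjecture 3].

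### 5.3 Joins

Call a nonnegative schedule *$XY$-tight* if all its steps are below $1/\mu$ and the empty set maximizes $Q^{XY}$. Its worst case is then the table entry, which we write as $\rho_{XY}(h)$. The empty schedule is tight for all pairs. The next result gives the joins of [13–17] a single form for all nine pairs. Monotonicity of insertion ratios is used for lower bounds in [3] and [1, Lemma 3.7].

**Theorem 5.3.** *Let $h'$ be $X\mathsf G$-tight and $h''$ be $\mathsf DY$-tight. There is $\eta\in(1,1/\mu)$ with*
$$\rho_{X\mathsf G}(h')\,(\eta-1)^2\,\rho_{\mathsf DY}(h'')=\rho_{XY}(h',\eta,h''),$$
*and for this $\eta$ the schedule $(h',\eta,h'')$ is $XY$-tight.*

*Proof.* The left side vanishes at $\eta=1$, and the right side tends to zero as $\eta\to1/\mu$. Continuity gives $\eta$. Let $k$ be its position and write $Q=Q^{XY}$. For a set containing $k$, the product $Q$ factors over $h'$ and $h''$. It is therefore at most $Q(\{k\})=Q(\varnothing)$.

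Let $k\notin I$. Let $J,J'$ be the gaps before and after $k$ in $I\cup\{k\}$, with initial measure $X'$ and terminal measure $Y'$. By Lemma 2.1,
$$\frac{Q(I)}{Q(I\cup\{k\})}=\frac1{(\eta-1)^2\rho_{\mathsf DY'}(J')}\ \sup_{\tau\ge0}\frac{\Pi_{Y'}(\tau)}{\bar\Pi^J_{X'}(t^-)},$$
where $J'\cup\{k\}$ sends $t^-$ to $\tau$. If $I$ has checkpoints before $k$, deleting them lowers $P_J$ and changes $X'$ from $\mathsf D$ to $X$. By Lemma 2.1, the ratio does not decrease.

The table is invariant under transposition combined with the exchange $\mathsf D\leftrightarrow\mathsf G$. Reversing the schedule thus gives the same conclusion for the checkpoints after $k$. The ratio is consequently at most $Q(\varnothing)/Q(\{k\})=1$, so $Q(I)\le Q(\varnothing)$. $\square$

### 5.4 Negative steps and a strict inequality

Extend the definition of $W$ to real schedules, and let $h_+$ be the positive part of $h$. Bell [1, Lemma 6.1] shows that, on a scalar convex function, replacing a negative step by zero does not enlarge the set of terminal points reachable from $[x_*-R,x_*+R]$.

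**Corollary 5.4.** *If $h$ is real and $h_+$ satisfies (2) for $(\mathsf D,Y)$, then $W^{\mathsf DY}_{N,d}(h)\ge W^{\mathsf DY}_{N,d}(h_+)$ in every dimension.*

*Proof.* By embedding, Bell's lemma, and (2),
$$W^{\mathsf DY}_{N,d}(h)\ge W^{\mathsf DY}_{N,1}(h)\ge W^{\mathsf DY}_{N,1}(h_+)=W^{\mathsf DY}_{N,d}(h_+).\qquad\square$$

**Example 5.5 (The bound can be strict).** Take $\mu=0$ and $h=(2,2,1)$. Then $U^{\mathsf{DF}}=1/3$, attained at $I=\{1,2\}$. Suppose $W^{\mathsf{DF}}_{3,d}=1/3$. By compactness, some instance with $x_*=0$, $f(0)=0$, and $\|x_0\|=1$ attains it.

Steps of size two are nonexpansive, and (3) gives $E_{\mathsf F}(x_3)\le\|x_2-x'\|^2/3$ for every minimizer $x'$. Thus $\|x_1\|=\|x_2\|=1$, and the gradients $g_0,g_1$ satisfy $\langle g_i,x_i-g_i\rangle=0$. Smoothness and convexity give
$$f(x_i-g_i)\le f(x_i)-\tfrac12\|g_i\|^2\le\langle g_i,x_i-g_i\rangle=0 .$$
So $x_i-g_i$ is a minimizer. Using it as $x'$ forces $\|g_i\|\ge1$, hence $g_i=x_i$. Then $x_2=x_0$ and $x_3=0$, a contradiction. The inequality stays strict for small $\mu>0$, because the function class shrinks and $U^{\mathsf{DF}}$ is continuous at $\mu=0$.

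## 6 Open questions

We have no complete description of the schedules for which (1) is an equality. Theorem 4.1 is an upper bound, so it does not decide whether the optimized joins of [15–17] are exactly minimax. Jeong–Hong [5] prove that their convex rate and their strongly convex iteration count are optimal up to constant factors. The question in [1], whether negative steps can lower the exact minimax value when $d\ge2$, also remains open. Corollary 5.4 rules this out only for real schedules whose positive part satisfies (2).
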